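# COMPLEXITY AND SEMICONTINUITY OF THE TYPE 2 APPROXIMATE SOLUTION SETS OF MULTIVALUED QUASIEQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

Anh and Khanh introduced two types of ε-solutions for six quasiequilibrium problems and proved upper semicontinuity and closedness for type 1. We show that these theorems fail for type 2 in every infinite dimensional Banach space $Y$, even for a pointed convex cone and polynomial data. For continuous compact-valued data on cubes and solid convex cones, we determine exactly which type 2 solution maps occur when $Y$ is $c_0$, $l^1$, $C[0,1]$, $l^\infty$, or an infinite dimensional separable reflexive space. For three of the problems, with fixed ε and solid convex ordering sets, we do this for every separable $Y$. Applications to exceptional tolerances, linear vector optimization and measurability are given.

Keywords: ε-solutions; Quasiequilibrium problems; Upper and lower semicontinuity; Nearest points; Norm-attaining functionals; Projective sets

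## 1. INTRODUCTION AND PRELIMINARIES

Semicontinuity of approximate solution sets is studied in [13] for quasivariational inequalities and in [1] for quasiequilibrium problems. Continuity and Hölder continuity under convexity assumptions are obtained in [2, 15].

Anh and Khanh [1] relax a condition $z\in A$ in two ways: type 1 requires $d(z,A)\le\varepsilon$, and type 2 requires that some point of $A$ be within distance ε of $z$. The types agree in finite dimensional normed spaces, and [1, Example 1.2] separates the two conditions by a nonconvex ordering set in $l^\infty$. The upper semicontinuity theorems of [1] cover only type 1. This leaves open whether a convex cone, a good norm or better data would allow type 2 as well. We answer this negatively and describe the type 2 sets that occur.

The difference between the types is a question about nearest points. For complements of open convex sets, nearest points exist generically in reflexive spaces [5]. They may exist for no outside point in some classical nonreflexive spaces [3], and for every point, uniquely, in Hilbert space even when the convex set is bounded [4]. Sets of points having a nearest point are studied in [14].

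The closest earlier results known to us are Kaufman's. He showed that the norm-attaining functionals can form a non-Borel set [10]. He also showed that, after renorming a separable space, any analytic set with the obvious invariance properties is the set of points having a nearest point in a given closed nonreflexive subspace [11]. The idea of coding analytic sets by attainment is thus not new. Here the norm is given and cannot be changed, we construct the cone instead, and the answer depends on the norm.

In what follows $Y\ne\{0\}$ is a real Banach space with closed unit ball $B$. The dual ball $B^*$ carries the weak\* topology, and
$$\mathcal N=\{f\in B^*\mid f(b)=1\text{ for some }b\in B\}.$$
We make the following standing assumptions.

- $X$ and $\Lambda$ are compact metric spaces. The three parameters of [1] are merged into one.
- $K,G:X\times\Lambda\to2^X$ and $F:X\times X\times\Lambda\to2^Y$ are upper and lower semicontinuous (usc and lsc) with nonempty compact values.
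- $C\subsetneq Y$ is closed, convex and solid, i.e. $\operatorname{int}C\neq\emptyset$.

These imply the continuity and compactness hypotheses of [1, Theorems 3.1 and 3.3]. If $C$ is also a pointed cone, we call it an *ordering cone*. Put
$$A=Y\setminus-\operatorname{int}C,\qquad \delta(z)=d(z,A),\qquad E(\lambda)=\{x\mid x\in K(x,\lambda)\}.$$

Problem $i$ asks for $x\in E(\lambda)$ such that "$Q_i:\ z\in A$". The quantifiers $Q_i$ are listed below and range over $y\in K(x,\lambda)$, $x^*\in G(x,\lambda)$ and $z\in F(x^*,y,\lambda)$.

| $i$ | name in [1] | $Q_i$ | $\Gamma_i^1$ | $\Gamma_i^2$ |
|---|---|---|---|---|
| 1 | WQEP$_1$ | $\forall y\,\exists x^*\,\exists z$ | $\Pi^1_1$ | $\Pi^1_2$ |
| 2 | MQEP$_1$ | $\exists x^*\,\forall y\,\exists z$ | $\Sigma^1_2$ | $\Sigma^1_3$ |
| 3 | SQEP$_1$ | $\forall y\,\forall x^*\,\exists z$ | $\Pi^1_1$ | $\Pi^1_2$ |
| 4 | WQEP$_2$ | $\forall y\,\exists x^*\,\forall z$ | $\Pi^1_3$ | $\Pi^1_4$ |
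| 5 | MQEP$_2$ | $\exists x^*\,\forall y\,\forall z$ | $\Sigma^1_2$ | $\Sigma^1_3$ |
| 6 | SQEP$_2$ | $\forall y\,\forall x^*\,\forall z$ | $\Pi^1_1$ | $\Pi^1_2$ |

The last two columns define the classes that appear in our results. Here $\Sigma^1_1$ is the class of analytic sets, $\Pi^1_k$ consists of the complements of $\Sigma^1_k$ sets, and $\Sigma^1_{k+1}$ consists of the projections of $\Pi^1_k$ sets.

**Definition 1.1** ([1]) Let $\varepsilon>0$. Replacing "$z\in A$" in problem $i$ by "$\delta(z)\le\varepsilon$" defines the set $S_i^{\varepsilon1}(\lambda)$ of ε-solutions of type 1. Replacing it by "$z\in A+\varepsilon B$" defines the set $S_i^{\varepsilon2}(\lambda)$ of ε-solutions of type 2.

By the graph of $S_i^{\varepsilon2}$ we mean $\{(x,\lambda)\mid x\in S_i^{\varepsilon2}(\lambda)\}$. Note that
$$\{\delta<\varepsilon\}\subseteq A+\varepsilon B\subseteq\{\delta\le\varepsilon\}.\tag{1}$$

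**Definition 1.2** Let $I=[0,1]$, $\Omega=I^n$ and $\Lambda=I^p$, where $n,p\ge1$. A problem is *standard* if $X=\Omega\times I$ and $K\equiv\Omega\times\{0\}$. We identify $\Omega\times\{0\}$ with $\Omega$, so that $E(\lambda)=\Omega$.

We use the following classical facts.

**(F1)** In Polish spaces, $\Sigma^1_k$ and $\Pi^1_k$ contain the Borel sets and are stable under finite unions, finite intersections and continuous preimages. Both are contained in $\Sigma^1_{k+1}\cap\Pi^1_{k+1}$. The class $\Sigma^1_k$ is stable under $\exists$, and $\Pi^1_k$ under $\forall$, over a Polish space. In a cube these classes are all distinct and all contain non-Borel sets [12, §37].

**(F2)** Let $T$ be a compact metric space. An analytic subset of $T$ is the projection of a closed subset of $T\times\mathbb N^{\mathbb N}$, and of a $G_\delta$ subset of $T\times I$. It also has the form $\bigcup_{\beta\in\mathbb N^{\mathbb N}}\bigcap_kD_{\beta|k}$ with closed sets $D_\sigma$ that decrease as the finite sequence $\sigma$ is extended. A $\Sigma^1_{k+1}$ subset of $T$ is the projection of a $\Pi^1_k$ subset of $T\times I$ [12, §§14, 25, 37].

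**(F3)** (Hurewicz) If an analytic subset $N$ of a Polish space is not $F_\sigma$, then there is a Cantor set $H$ in that space such that $H\setminus N$ is countable and dense in $H$. For any such $H$, the set $H\cap N$ is homeomorphic to $\mathbb N^{\mathbb N}$ [12, 21.18 and 7.7].

**(F4)** (Josefson–Nissenzweig) The dual of an infinite dimensional Banach space contains a weak\* null sequence of norm-one functionals [7, Chapter XII].

**(F5)** (Rosenthal) There is a bounded linear operator from $l^\infty$ onto a Hilbert space with an orthonormal basis of the cardinality of the continuum [17].

Section 2 gives upper bounds on the complexity of the type 2 sets. In Section 3 we construct cones for which these bounds are attained. Section 4 treats all separable spaces for problems 1–3. Section 5 contains the applications.

## 2. UPPER BOUNDS FOR THE ε-SOLUTION SETS

**Theorem 2.1** *For each $i$ there are a continuous function $g:X\times\Lambda\to[0,\infty)$ and a set $P\subseteq X\times\Lambda$ such that, for all $\varepsilon>0$ and $\lambda\in\Lambda$,*
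$$\begin{aligned}S_i^{\varepsilon1}(\lambda)&=\{x\in E(\lambda)\mid g(x,\lambda)\le\varepsilon\},\\ S_i^{\varepsilon2}(\lambda)&=\{x\in E(\lambda)\mid g(x,\lambda)<\varepsilon,\text{ or }g(x,\lambda)=\varepsilon\text{ and }(x,\lambda)\in P\}.\end{aligned}\tag{2}$$
*Moreover, the following assertions hold.*

(i) *If $\mathcal N$ is σ-compact, then $P$ and the graph of $S_i^{\varepsilon2}$ belong to $\Gamma_i^1$.*

(ii) *If $Y$ is separable, then they belong to $\Gamma_i^2$.*

*Proof* Define $g$ by applying to $\delta(z)$ a maximum for each $\forall$ and a minimum for each $\exists$ in $Q_i$. By Berge's maximum theorem these extrema are attained and $g$ is continuous. This gives the first formula. Put
$$R=\{(z,r)\in Y\times[0,\infty)\mid z\in A+rB\},\qquad P=\{(x,\lambda)\mid Q_i:\ (z,g(x,\lambda))\in R\}.$$
The second formula now follows from (1).

If $Y$ is separable, then $R$ is a continuous image of $A\times B\times[0,\infty)$ and hence is analytic.

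For (i), we claim that $(z,r)\in R$ if and only if $\delta(z)<r$, or $z\in A$, or
$$f(z)+r\ge\sup f(-C)\quad\text{for some }f\in\mathcal N.\tag{3}$$
The first two conditions are clearly sufficient. If (3) holds and $f(b)=1$ with $b\in B$, then $z+rb\notin-\operatorname{int}C$, so $(z,r)\in R$.

Conversely, let $z+rb\in A$ with $b\in B$, and suppose that the first two conditions fail. Then $\delta(z)=r>0$, so $z+r\operatorname{int}B\subseteq-C$. Separating $z+rb$ from $-\operatorname{int}C$ gives $f$ of norm one with
$$f(z+rb)\ge\sup f(-C)\ge f(z)+r.$$
Hence $f(b)=1$, and (3) holds.

The inequality in (3) defines a closed set of triples $(z,r,f)$ in $Y\times[0,\infty)\times B^*$. Projection along a compact space preserves closedness. Therefore $R$ is $F_\sigma$ when $\mathcal N$ is σ-compact.

Finally, $z$ ranges in the compact set $F(X\times X\times\Lambda)$, and $K,G,F$ have closed graphs. Projections of $F_\sigma$ subsets of compact metric spaces are $F_\sigma$. So existential quantifiers applied before any universal one preserve the class $F_\sigma$, as well as the class $\Sigma^1_1$. Reading $Q_i$ from right to left and using (F1), we obtain the classes in the table for $P$. By (2) they also contain the graph. ■

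The next example shows that (i) applies to familiar spaces.

**Example 2.1** For $Y=c_0$, $\mathcal N$ consists of the finitely supported unit vectors of $l^1$. For $Y=l^1$, $\mathcal N=\bigcup_j\{f\in B^*\mid |f_j|=1\}$.

For $Y=C[0,1]$, take a dense sequence $(u_j)$ and put $w_j=\max\{-1,\min\{1,2u_j\}\}$. If a measure $\mu\in B^*$ satisfies $\mu(u)=1$ with $u\in B$, then $\mu$ is carried by $\{|u|=1\}$. On this set $w_j=u$ whenever $\|u_j-u\|<1/2$. Thus $\mathcal N=\bigcup_j\{\mu\in B^*\mid\mu(w_j)=1\}$.

In all three cases $\mathcal N$ is σ-compact.

## 3. LOWER BOUNDS FOR THE ε-SOLUTION SETS

In this section $Y$ is infinite dimensional and $T=I^m$.

**Definition 3.1** A *frame* on $T$ consists of a finite dimensional subspace $L\subseteq Y$ and norm-continuous maps $v:T\to L$ and $s\mapsto\ell_s\in Y^*$ such that, for all $s,t\in T$,
$$\|\ell_s\|\le\tfrac14,\qquad \ell_s(v(t))\ge1,\qquad \ell_s(v(t))=1\iff s=t.$$

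**Example 3.1** Take a biorthogonal system $(e_j,e_j^*)_{j=0}^{m+1}$, let $L$ be the span of the $e_j$, and put
$$v(t)=e_0+\sum_{j=1}^mt_je_j+|t|^2e_{m+1},\qquad \ell_s=(1+|s|^2)e_0^*-2\sum_{j=1}^ms_je_j^*+e_{m+1}^*.$$
Then $\ell_s(v(t))=1+|s-t|^2$. Multiplying the $e_j$ by a large constant and dividing the $e_j^*$ by it, we obtain a frame.

Fix any frame. For $\varphi\in L^\perp$ of norm one, consider the compact sets
$$\Xi=\{(s,f)\in T\times B^*\mid f-\ell_s\in L^\perp\},\qquad \Xi_0=\{(s,f)\in\Xi\mid\|f\|\le\tfrac12\},$$
$$\Xi(\varphi)=\{(s,\ell_s+a\varphi+h)\in\Xi\mid |a|\le2,\ h\in L^\perp,\ \|h\|\le\tfrac14\}.$$

**Definition 3.2**

(a) A set $D\subseteq T$ is *admissible* if there is a closed set $\Phi\subseteq\Xi$ with
$$D=\{s\mid (s,f)\in\Phi\text{ for some }f\in\mathcal N\}.$$

(b) A family $(\varphi_j)$ of norm-one elements of $L^\perp$ is *null* if $\{j\mid|\varphi_j(z)|>\eta\}$ is finite for all $z\in Y$ and $\eta>0$.

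A null sequence exists, by (F4) applied to $Y/L$.

**Remark 3.1** If $(\varphi_j)$ is null and the sets $\Phi_j\subseteq\Xi(\varphi_j)$ are closed, then $\Xi_0\cup\bigcup_j\Phi_j$ is closed. Indeed, take a convergent net in $\bigcup_j\Phi_j$. Either a subnet lies in one $\Phi_j$, or the indices $j$ eventually leave every finite set. In the latter case the terms $a\varphi_j$ tend weak\* to $0$, so the limit lies in $\Xi_0$.

**Lemma 3.1** *If $D$ is admissible, then there is an ordering cone $C\supseteq v(T)$ such that, for all $t\in T$, $r\ge0$ and $\varepsilon>0$, we have $\delta(-rv(t))=r$ and*
$$-rv(t)\in A+\varepsilon B\iff r<\varepsilon,\ \text{ or }\ r=\varepsilon\text{ and }t\in D.\tag{4}$$

*Proof* Let $\Phi$ be as in Definition 3.2 and let $(\varphi_j)$ be a null sequence. By Remark 3.1 the set
$$\Psi=\Xi_0\cup\bigcup_{j\ge2}\{(s,f)\in\Xi(\varphi_j)\mid\|f\|\le1-1/j\}$$
is compact. Choose $\eta\in(0,1/4]$ with $\eta\|v(t)\|\le1$ on $T$. Let $\Theta$ be the union of $2\ell_0+\eta B^*$ and the projection of $\Phi\cup\Psi$ to $B^*$. Then $\Theta$ is a compact subset of $B^*$, and $f(v(t))\ge1$ for all $f\in\Theta$ and $t\in T$. In particular $0\notin\Theta$.

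Put $C=\{z\mid f(z)\ge0,\ \forall f\in\Theta\}$. This closed convex cone is pointed because $\Theta$ contains a ball. Its interior is $\{z\mid\min_{f\in\Theta}f(z)>0\}$, which contains $v(T)$. Hence, for $\rho>0$,
$$-v(t)\in A+\rho B\iff f(v(t))\le\rho f(b)\text{ for some }f\in\Theta,\ b\in B.\tag{5}$$

For $\rho<1$ the right side is false.

For $\rho>1$, choose $j\ge2$ with $\rho(1-1/j)>1$. By continuity there is $a\in[0,2]$ such that $f=\ell_t+a\varphi_j$ has norm $1-1/j$. Then $f\in\Theta$ and $f(v(t))=1$, so the right side is true.

For $\rho=1$, the right side says that $f(v(t))=1$ for some $f\in\Theta\cap\mathcal N$. The functionals coming from $\Psi$ or from $2\ell_0+\eta B^*$ have norm less than one. So it says that $\ell_s(v(t))=1$ for some $(s,f)\in\Phi$ with $f\in\mathcal N$. This means that $t\in D$.

The lemma follows by homogeneity, since $0\in A$. ■

To obtain admissible sets we need a compact version of the Bishop–Phelps theorem. Its proof uses the iteration of Borwein and Preiss [6]; see [8] for parametric versions of that iteration.

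**Lemma 3.2** *For each $\varphi\in L^\perp$ of norm one there is a compact set $\Phi(\varphi)\subseteq\Xi(\varphi)\cap(T\times\mathcal N)$ which projects onto $T$.*

*Proof* Let $H=\{z\mid\varphi(z)=1\}$ and $q(z)=d(z,L)$. We choose maps $z_k:T\to H$, $k\ge0$, each with finite range, such that
$$u_s^k(z_k(s))<\inf_Hu_s^k+4^{-k},\tag{6}$$
where
$$u_s^k(z)=\|z\|-\ell_s(z)+\sum_{j<k}2^{-j-3}q(z-z_j(s)).$$

Suppose $z_0,\dots,z_{k-1}$ have been chosen, and freeze one of the finitely many possible tuples of their values. The resulting functions make sense for all $s\in T$. They are at least $\frac34\|z\|$, and at a fixed point of $H$ they are bounded uniformly in $s$. Their infima over $H$ can therefore be taken over one bounded set, and so depend continuously on $s$. Thus a point satisfying (6) for one $s$ satisfies it for all nearby $s$. By compactness finitely many points suffice, and this defines $z_k$.

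Fix $s$, omit it from the notation, and put $m_k=u^k(z_k)$. Since $u^{k+1}(z_k)=m_k$, (6) gives
$$m_k-4^{-k}+2^{-k-3}q(z_{k+1}-z_k)<m_{k+1}<m_k+4^{-k-1}.$$
Hence $q(z_{k+1}-z_k)\le2^{4-k}$. Also $m_0<9/4$, because $d(0,H)=1$. So $m_k<3$ and $\|z_k\|\le4$.

The set of all points $z_j(s)$ is therefore bounded. For each $k$ it lies within $2^{5-k}$ of finitely many translates of $L$. As $\dim L<\infty$, its closure $Z\subseteq H$ is norm compact.

For fixed $s$, let $\bar z\in Z$ be a cluster point of $(z_k(s))_k$. The functions $u_s^k$ converge uniformly on bounded sets to $\|\cdot\|-\ell_s+\omega$, where $\omega$ is convex and $|\omega(z)-\omega(z')|\le q(z-z')/4$. By (6), $\bar z$ minimizes this limit on $H$.

The sum rule for continuous convex functions gives
$$f=\ell_s+a\varphi+h,\qquad f\in\partial\|\cdot\|(\bar z),\quad -h\in\partial\omega(\bar z),\quad a\in\mathbb R.$$
Here $f\in B^*$, $f(\bar z)=\|\bar z\|$ and $|h|\le q/4$. Consequently $h\in L^\perp$, $\|h\|\le1/4$ and $|a|\le2$. Since $Z$ is compact and $0\notin Z$, the set
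$$\Phi(\varphi)=\{(s,f)\in\Xi(\varphi)\mid f(z)=\|z\|\text{ for some }z\in Z\}$$
has the required properties. ■

**Proposition 3.1** *A set $D\subseteq T$ is admissible in each of the following cases:*

(a) *$D$ is $F_\sigma$;*

(b) *$Y$ is separable and reflexive, and $D$ is analytic;*

(c) *$Y=l^\infty$, and $D$ is arbitrary.*

*Proof* Suppose that $D=\bigcup_{j\in J}D_j$ with closed sets $D_j$, and that $(\varphi_j)_{j\in J}$ is null. By Remark 3.1 and Lemma 3.2, the set
$$\Phi=\Xi_0\cup\bigcup_{j\in J}\big(\Phi(\varphi_j)\cap(D_j\times B^*)\big)$$
shows that $D$ is admissible. This proves (a).

For (c), let $U$ be the operator in (F5). Take an orthonormal family $(\xi_j)_{j\in D}$ orthogonal to $U(L)$. Since $U^*$ is bounded below, Bessel's inequality shows that the family $\varphi_j=U^*\xi_j/\|U^*\xi_j\|$ is null. Now take $D_j=\{j\}$.

For (b), write $D=\bigcup_\beta\bigcap_kD_{\beta|k}$ as in (F2). Let $Y_1\subseteq Y_2\subseteq\cdots$ be finite dimensional subspaces with dense union. For each finite sequence $\sigma$ we construct a norm-continuous map $f_\sigma:T\to Y^*$ and a finite dimensional subspace $L_\sigma$. We start with $f_\emptyset(s)=\ell_s$ and $L_\emptyset=L$. If $\tau=(\sigma,j)$ has length $k$, we require, for all $s\in T$:

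- $L_\tau\supseteq L_\sigma+Y_j$, and $f_\tau(s)=f_\sigma(s)$ on $L_\sigma+Y_j$;
- $\|f_\tau(s)\|=1-2^{-k}$;
- the restriction of $f_\tau(s)$ to $L_\tau$ has norm at least $1-2^{1-k}$.

To achieve this, take $\varphi\ne0$ vanishing on $L_\sigma+Y_j$. Put $f_\tau(s)=f_\sigma(s)+a(s)\varphi$, where $a(s)>0$ gives the prescribed norm. Since $\|f_\sigma(s)\|<1-2^{-k}$, convexity shows that $a(s)$ is unique. The function $a$ is bounded and has closed graph, so it is continuous. As $f_\tau(T)$ is norm compact, finitely many unit vectors norm all its elements to within $2^{-k}$. Adjoin them to $L_\sigma+Y_j$ to get $L_\tau$.

Let $\Phi$ be the closure in $\Xi$ of the set of all pairs $(s,f_\sigma(s))$ with $s\in D_\sigma$.

Suppose $s\in\bigcap_kD_{\beta|k}$, and let $f$ be a weak\* cluster point of $(f_{\beta|k}(s))_k$. Then $(s,f)\in\Phi$, and $f$ agrees with $f_{\beta|k}(s)$ on $L_{\beta|k}$ for every $k$. So $\|f\|=1$, and $f\in\mathcal N$ by reflexivity.

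Conversely, let $(s,f)\in\Phi$ with $\|f\|=1$. As $\Xi$ is metrizable, $(s,f)$ is the limit of a sequence $(s_\nu,f_{\sigma_\nu}(s_\nu))$ with $s_\nu\in D_{\sigma_\nu}$. Examining the entries of the $\sigma_\nu$ successively and passing to a subsequence, we reach one of three cases:

1. $\sigma_\nu=\sigma$ is constant.
2. $\sigma_\nu$ extends $(\sigma,j_\nu)$ for a fixed $\sigma$, with $j_\nu\to\infty$.
3. There is $\beta$ such that, for each $k$, $\sigma_\nu$ eventually extends $\beta|k$.

In cases 1 and 2, $f=f_\sigma(s)$ on every $Y_j$, hence on $Y$. This contradicts $\|f_\sigma(s)\|<1$. In case 3, $s\in\bigcap_kD_{\beta|k}\subseteq D$. ■

We can now prove the converse of Theorem 2.1.

**Theorem 3.1** *Let $Y$ be infinite dimensional, $i\in\{1,\dots,6\}$, $g:\Omega\times\Lambda\to[0,\infty)$ continuous and $P\subseteq\Omega\times\Lambda$. Assume one of the following:*

(a) *$P\in\Gamma_i^1$;*

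(b) *$Y$ is separable and reflexive, and $P\in\Gamma_i^2$;*

(c) *$Y=l^\infty$.*

*Then there is a standard problem with an ordering cone for which (2) holds for all $\varepsilon>0$ simultaneously. If $i\ne4$, then $F$ is single-valued, and it is polynomial whenever $g$ is. If $i\in\{1,3,6\}$, then also $G(x,\lambda)=\{x\}$.*

*Proof* By (F2), the condition $(x,\lambda)\in P$ can be written as
$$\begin{array}{ll}\forall u:\ (x,\lambda,u)\in D&(i=1,3,6),\\ \exists w\,\forall u:\ (x,\lambda,u,w)\in D&(i=2,5),\\ \forall u\,\exists w\,\forall u':\ (x,\lambda,u,w,u')\in D\quad&(i=4).\end{array}\tag{7}$$
Here $u,w,u'\in I$, and $D$ is $F_\sigma$ in case (a) and analytic in case (b). In case (c) let $D$ be the product of $P$ and a cube.

Take the frame of Example 3.1 on the cube containing $D$. By Proposition 3.1, $D$ is admissible. Let $C$ be the cone of Lemma 3.1.

Let $G$ be the identity for $i=1,3,6$, and let $G((x,w),\lambda)=\{x\}\times I$ otherwise. Writing $y_1$ for the first coordinate of $y$, put
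$$F((x,w),y,\lambda)=\begin{cases}\{-g(x,\lambda)\,v(x,\lambda,y_1)\}&(i=1,3,6),\\ \{-g(x,\lambda)\,v(x,\lambda,y_1,w)\}&(i=2,5),\\ \{-g(x,\lambda)\,v(x,\lambda,y_1,w,u')\mid u'\in I\}&(i=4).\end{cases}$$
The standing assumptions hold.

Every $z$ occurring in the test of a point $x\in\Omega$ satisfies $\delta(z)=g(x,\lambda)$. This gives the first formula in (2), and also the second at points where $g(x,\lambda)\ne\varepsilon$. If $g(x,\lambda)=\varepsilon$, then (4) turns the definition of a type 2 solution into (7). ■

Taking $g\equiv\varepsilon$ and using Theorem 2.1 and Example 2.1, we obtain the following.

**Corollary 3.1** *Fix $i$ and $\varepsilon>0$. The graphs of $S_i^{\varepsilon2}$ for standard problems with an ordering cone are exactly:*

(i) *the $\Gamma_i^1$ subsets of $\Omega\times\Lambda$, if $Y$ is infinite dimensional and $\mathcal N$ is σ-compact, in particular if $Y=c_0$, $l^1$ or $C[0,1]$;*

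(ii) *the $\Gamma_i^2$ subsets, if $Y$ is infinite dimensional, separable and reflexive;*

(iii) *all subsets, if $Y=l^\infty$.*

**Remark 3.2** For $i=1,3,6$ one can also have the usual condition $F(x,x,\lambda)=\{0\}$, with $F$ continuous but no longer polynomial. Let $\theta:I\to I$ be continuous and map each of $[0,1/3]$ and $[2/3,1]$ onto $I$. Give $F$ the single value
$$-\min\{1,6|x_1-y_1|\}\,g(x,\lambda)\,v(x,\lambda,\theta(y_1)).$$
When $g(x,\lambda)=\varepsilon$, the points $y$ where the minimum is less than one impose no condition. At the remaining points, $\theta(y_1)$ takes every value in $I$.

## 4. THE ε-SOLUTION SETS IN SEPARABLE SPACES

For problems 1–3, the σ-compactness in Theorem 2.1(i) is also necessary when $Y$ is separable. Here, as in [1], $C$ need not be a cone.

**Lemma 4.1** *Let $Y$ be separable and let $\mathcal N$ not be σ-compact. Then there are a compact set $H\subseteq B^*$, a vector $e\in Y$ and a continuous map $v:H\to(Y,\|\cdot\|)$ such that $H\cap\mathcal N$ is homeomorphic to $\mathbb N^{\mathbb N}$ and*
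$$f(e)>0,\qquad f(v(c))>f(v(f))\qquad\text{for all distinct }f,c\in H.$$

*Proof* The set $\mathcal N$ is the projection of the closed set $\{(f,b)\in B^*\times B\mid f(b)=1\}$. So it is analytic in the compact metrizable space $B^*$. By (F3) there is a Cantor set $H_0$ with $H_0\setminus\mathcal N$ countable and dense in $H_0$. Passing to a relatively clopen subset, we may assume that $f(e)>0$ on $H_0$ for some $e\in Y$.

Let $U:l^2\to Y$ be a compact operator with dense range. Then $U^*$ is injective and is weak\*-to-norm continuous on $B^*$. Hence $\psi(f)=U^*f/\|U^*f\|$ is continuous on $H_0$ and injective on $H_0\cap\mathcal N$.

Each nonempty open set $V\subseteq H_0$ contains two points of $\mathcal N$, so $\psi$ is not constant on $V$. By density it is not constant on $V\setminus\mathcal N$ either.

We can therefore choose, for finite binary sequences $\sigma$, clopen sets $V_\sigma\subseteq H_0$ and points $c_\sigma\in V_\sigma\setminus\mathcal N$ as follows. Start with $V_\emptyset=H_0$. Put $c_{\sigma0}=c_\sigma$, and take $c_{\sigma1}\in V_\sigma\setminus\mathcal N$ with $\psi(c_{\sigma1})\ne\psi(c_\sigma)$. Let $V_{\sigma0},V_{\sigma1}\subseteq V_\sigma$ be clopen neighborhoods of these two points, of diameter less than $2^{-|\sigma|}$, with disjoint images under $\psi$.

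Then $H=\bigcap_k\bigcup_{|\sigma|=k}V_\sigma$ is a Cantor set on which $\psi$ is injective. The points $c_\sigma$ lie in $H$ and are dense there. By (F3), $H\cap\mathcal N$ is homeomorphic to $\mathbb N^{\mathbb N}$. Finally, put $v(c)=-U\psi(c)$. Then
$$f(v(c))=-\|U^*f\|\,\langle\psi(f),\psi(c)\rangle,$$
and this is minimal over $c\in H$ exactly at $c=f$. ■

**Theorem 4.1** *Let $Y$ be separable, $i\in\{1,2,3\}$ and $\varepsilon>0$. The graphs of $S_i^{\varepsilon2}$ for standard problems, with $C$ ranging over all closed solid convex sets other than $Y$, are exactly:*

(i) *the closed subsets of $\Omega\times\Lambda$, if $\dim Y<\infty$;*

(ii) *the $\Gamma_i^1$ subsets, if $\dim Y=\infty$ and $\mathcal N$ is σ-compact;*

(iii) *the $\Gamma_i^2$ subsets, if $\mathcal N$ is not σ-compact.*

*Proof* (i) Nearest points exist, so the types coincide and the graph is closed by (2). Conversely, a closed set is the zero set of a continuous function $\rho\ge0$. Take $f$ and $e$ with $\|f\|=\|e\|=f(e)=1$. The set is then realized by $C=\{f\ge0\}$, the identity $G$, and $F=\{-(\varepsilon+\rho(x,\lambda))e\}$.

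(ii) This follows from Theorems 2.1 and 3.1.

(iii) Theorem 2.1 gives the upper bound. For the converse take $H,e,v$ from Lemma 4.1 and put
$$C=\{z\mid f(z)\ge f(v(f))-\varepsilon,\ \forall f\in H\}.$$
Since $H$ is compact and $0\notin H$, we have $C\ne Y$, and $\operatorname{int}C$ is given by the strict inequalities. In particular $v(H)\subseteq\operatorname{int}C$.

For $c\in H$ and $r\ge0$, the point $-v(c)-re$ lies in $A+\varepsilon B$ if and only if
$$\big[f(v(c))-f(v(f))\big]+rf(e)+\varepsilon\big[1-f(b)\big]\le0$$
for some $f\in H$ and $b\in B$. All three terms are nonnegative. Hence
$$-v(c)-re\in A+\varepsilon B\iff r=0\text{ and }c\in\mathcal N.\tag{8}$$

Let $P\in\Gamma_i^2$, and represent it as in (7) by an analytic subset $D$ of a cube $T$. By (F2), $D$ is the projection of a relatively closed subset of $T\times(H\cap\mathcal N)$. Let $\rho:T\times H\to[0,\infty)$ be continuous and vanish exactly on the closure of that subset. The multifunction
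$$F_0(t)=\{-v(c)-\rho(t,c)e\mid c\in H\}$$
is continuous with compact values. By (8), $F_0(t)$ meets $A+\varepsilon B$ if and only if $t\in D$.

Take $G$ as in Theorem 3.1. Let $F((x,w),y,\lambda)$ be $F_0(x,\lambda,y_1)$ for $i=1,3$ and $F_0(x,\lambda,y_1,w)$ for $i=2$. By (7), the graph of $S_i^{\varepsilon2}$ is $P$. ■

The following example shows that case (iii) contains nonreflexive spaces.

**Example 4.1** Let $Y=L^1[0,1]$. The functionals of norm less than one are dense in $B^*$, so compact subsets of $\mathcal N$ are nowhere dense. But $\mathcal N$ contains all functions with $|f|=1$ almost everywhere. These are weak\* dense in $B^*$, by rapid oscillation. They form a $G_\delta$ set, since $f\mapsto\int|f|$ is weak\* lower semicontinuous. By Baire's theorem $\mathcal N$ is not σ-compact.

**Remark 4.1** We do not claim Theorem 4.1(iii) for cones or for $i=4,5,6$, except in the reflexive case covered by Corollary 3.1. In the remaining cases we have proved only that the class of graphs lies between $\Gamma_i^1$ and $\Gamma_i^2$.

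## 5. APPLICATIONS

Call a problem *simple* if it is standard, $C$ is an ordering cone, $F$ is single-valued and $G(x,\lambda)=\{x\}$. When $F$ and $G$ are single-valued the six problems coincide, and we drop the index $i$.

### 5.1. Semicontinuity and exceptional tolerances

A multifunction $S$ is Hausdorff upper semicontinuous (H-usc) at $\lambda_0$ if, for each $r>0$, $S(\lambda)$ lies in the open $r$-neighborhood of $S(\lambda_0)$ for all $\lambda$ near $\lambda_0$. It is closed at $\lambda_0$ if $x_k\in S(\lambda_k)$ and $(x_k,\lambda_k)\to(x_0,\lambda_0)$ imply $x_0\in S(\lambda_0)$.

By (2), $S_i^{\varepsilon1}$ is always usc and closed, in agreement with [1, Theorems 3.1 and 3.3]. Those theorems extend to type 2 in no infinite dimensional Banach space.

**Corollary 5.1** *Let $Y$ be infinite dimensional. There is a simple problem with polynomial $F$, having exact solutions for all $\lambda$, such that for every $\varepsilon\in(0,1]$ the map $S^{\varepsilon1}$ is constant, while $S^{\varepsilon2}$ is neither usc nor closed at any point.*

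*Proof* Apply Theorem 3.1(a) with $i=1$, $\Omega=I^2$, $\Lambda=I$, $g=x_1$ and $P=\{x_2\ne\lambda\}$. Points with $x_1=0$ are exact solutions, and
$$S^{\varepsilon1}(\lambda)=[0,\varepsilon]\times I,\qquad S^{\varepsilon2}(\lambda)=([0,\varepsilon]\times I)\setminus\{(\varepsilon,\lambda)\}.$$
No value of $S^{\varepsilon2}$ is closed. The open set $X\setminus\{(\varepsilon,\lambda_0)\}$ contains $S^{\varepsilon2}(\lambda)$ only for $\lambda=\lambda_0$. ■

Hausdorff upper semicontinuity and lower semicontinuity behave differently. The positive statement below rests on a standard level-set argument (compare [16, Proposition 7.7]).

**Proposition 5.1** *Under the standing assumptions, fix $i$ and $\lambda_0$. For all but countably many $\varepsilon>0$, $S_i^{\varepsilon2}$ is H-usc at $\lambda_0$. If $E$ is lsc at $\lambda_0$, then for the same ε both $S_i^{\varepsilon1}$ and $S_i^{\varepsilon2}$ are lsc at $\lambda_0$.*

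*Proof* Each local minimum value of $g(\cdot,\lambda_0)$ on $E(\lambda_0)$ is its infimum over a member of a fixed countable base. So there are only countably many such values.

For any other ε, the set $W=\{x\in E(\lambda_0)\mid g(x,\lambda_0)<\varepsilon\}$ is dense in $S_i^{\varepsilon1}(\lambda_0)$ and is contained in $S_i^{\varepsilon2}(\lambda_0)$. Since $S_i^{\varepsilon1}$ is usc and contains $S_i^{\varepsilon2}$, the first assertion follows.

An open set $V$ meeting either solution set at $\lambda_0$ meets $W$. If $E$ is lsc at $\lambda_0$, then for $\lambda$ near $\lambda_0$ there is $x\in V\cap E(\lambda)$ with $g(x,\lambda)<\varepsilon$. This proves the second assertion. ■

The countable exceptional set cannot be reduced.

**Corollary 5.2** *Let $Y$ be infinite dimensional and let $J\subseteq(0,1)$ be countable. There is a simple problem, with $S^{\varepsilon1}$ constant for every $\varepsilon>0$, such that:*

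(i) *for $\varepsilon\notin J$, $S^{\varepsilon2}$ is H-usc and lsc at every point;*

(ii) *for $\varepsilon\in J$, $S^{\varepsilon2}$ is neither H-usc nor lsc at any point.*

*Proof* Insert into $I$ an interval of length $2^{-j}$ at the $j$-th point of $J$, and rescale. Collapsing the inserted intervals gives a continuous nondecreasing surjection $\gamma:I\to I$ whose nondegenerate fibres lie exactly over $J$. Let $\chi$ be the indicator function of the irrationals.

Apply Theorem 3.1(a) with $i=1$, $\Omega=I^2$, $\Lambda=I$, $g=\gamma(x_1)$ and the Borel set $P=\{x_2=\chi(\lambda)\}$. For $\varepsilon>1$ both solution sets equal $\Omega$. For $0<\varepsilon\le1$ write $\gamma^{-1}(\varepsilon)=[a,b]$, where $a>0$. Then
$$S^{\varepsilon2}(\lambda)=\big([0,a)\times I\big)\cup\big([a,b]\times\{\chi(\lambda)\}\big).$$
If $a=b$, the closure of this set does not depend on $\lambda$, which gives (i). If $a<b$ and $\chi(\lambda)\ne\chi(\lambda')$, the point $(b,\chi(\lambda))$ has distance at least $b-a$ from $S^{\varepsilon2}(\lambda')$. This gives (ii). ■

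### 5.2. Approximate linear vector optimization

Let $\Delta=\{x\in\mathbb R^2\mid0\le x_2\le x_1\le1\}$ and let $h:\mathbb R^2\to Y$ be linear. Finding the weakly efficient points of $h$ on $\Delta$ is the problem with $X=K=\Delta$, $G(x)=\{x\}$ and $F(x,y)=\{h(y)-h(x)\}$.

**Corollary 5.3** *Let $Y$ be infinite dimensional, separable and reflexive. There are an ordering cone and a linear map $h$ for which $S^{\varepsilon2}\subseteq\Delta$ is non-Borel for every $\varepsilon\in(0,1]$.*

*Proof* For a suitably scaled biorthogonal system, the formulas
$$v(t)=\frac{e_0+te_1}{2-t^2},\qquad\ell_s=(2+s^2)e_0^*-2se_1^*$$
define a frame on $I$, because $\ell_s(v(t))=1+(s-t)^2/(2-t^2)$. Let $D\subseteq I$ be analytic and non-Borel. Take $C$ from Proposition 3.1(b) and Lemma 3.1, and put $h(x)=x_1e_0+x_2e_1$.

We have $0\in h(\Delta)\subseteq C$ and $A+C\subseteq A$. Hence $x\in S^{\varepsilon2}$ if and only if $-h(x)\in A+\varepsilon B$. The arc $x(t)=\varepsilon(1,t)/(2-t^2)$ lies in $\Delta$ and satisfies $h(x(t))=\varepsilon v(t)$. By (4), the preimage of $S^{\varepsilon2}$ under this arc is $D$. ■

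### 5.3. Measurability of approximate solution sets

Consider the following statement about a space $Y$.

(M) For every simple problem with $\Omega=I$, all the sets $S^{\varepsilon2}(\lambda)$ are Lebesgue measurable.

**Corollary 5.4** (M) *is true for $Y=c_0$, $l^1$ and $C[0,1]$, and false for $Y=l^\infty$. For $Y=l^2$ it can be neither proved nor refuted in ZFC, provided ZFC is consistent.*

*Proof* By Corollary 3.1 and the last assertion of Theorem 3.1, the sets in question are exactly the $\Pi^1_1$ subsets of $I$ for the first three spaces. They are all subsets of $I$ for $l^\infty$, and exactly the $\Pi^1_2$ subsets for $l^2$.

All $\Pi^1_1$ sets are measurable [12, 21.10], and $I$ has nonmeasurable subsets. Measurability of all $\Pi^1_2$ sets fails under the axiom of constructibility and holds under Martin's axiom with the negation of the continuum hypothesis [9, Chapters 25 and 26]. Each of these two hypotheses is consistent relative to ZFC. ■

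## References

[1] L.Q. Anh and P.Q. Khanh (2008). Semicontinuity of the approximate solution sets of multivalued quasiequilibrium problems, *Numer. Funct. Anal. Optim.*, **29**, 24-42.

[2] L.Q. Anh, P.Q. Khanh and T.N. Tam (2012). On Hölder continuity of approximate solutions to parametric equilibrium problems, *Nonlinear Anal.*, **75**, 2293-2303.

[3] V.S. Balaganskii (1998). Approximative properties of sets with the convex complement, *Trudy Inst. Mat. i Mekh. UrO RAN*, **5**, 205-226.

[4] I. Bardamov and Y. Skvortsov (2026). Nonconvex Chebyshev sets in real Hilbert spaces, arXiv:2612.13653.

[5] J.M. Borwein and S. Fitzpatrick (1989). Existence of nearest points in Banach spaces, *Canad. J. Math.*, **41**, 702-720.

[6] J.M. Borwein and D. Preiss (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.*, **303**, 517-527.

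[7] J. Diestel (1984). *Sequences and Series in Banach Spaces*, Springer, New York.

[8] P.G. Georgiev (2005). Parametric Borwein–Preiss variational principle and applications, *Proc. Amer. Math. Soc.*, **133**, 3211-3225.

[9] T. Jech (2003). *Set Theory*, third edition, Springer, Berlin.

[10] R. Kaufman (1991). Topics on analytic sets, *Fund. Math.*, **139**, 215-229.

[11] R. Kaufman (2010). Descriptive theory of nearest points in Banach spaces, *Illinois J. Math.*, **54**, 1157-1162.

[12] A.S. Kechris (1995). *Classical Descriptive Set Theory*, Springer, New York.

[13] P.Q. Khanh and L.M. Luu (2007). Lower semicontinuity and upper semicontinuity of the solution sets and approximate solution sets of parametric multivalued quasivariational inequalities, *J. Optim. Theory Appl.*, **133**, 329-339.

[14] S.V. Konyagin (1983). Sets of points of nonemptiness and continuity of the metric projection, *Math. Notes*, **33**, 331-338.

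[15] X.B. Li and S.J. Li (2011). Continuity of approximate solution mappings for parametric equilibrium problems, *J. Global Optim.*, **51**, 541-548.

[16] R.T. Rockafellar and R.J.-B. Wets (1998). *Variational Analysis*, Springer, Berlin.

[17] H.P. Rosenthal (1969). On quasi-complemented subspaces of Banach spaces, with an appendix on compactness of operators from $L^p(\mu)$ to $L^r(\nu)$, *J. Funct. Anal.*, **4**, 176-214.
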